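# Which Local Minima Can a Safeguarded Network Escape? A Sharp Threshold for Convergent Image Propagations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many image enhancement methods let a network propose each iterate and accept it only if it passes a test that ensures convergence. The network is meant to lead the iteration out of poor local minima, while the test forces the energy down at every stage. We determine when these aims are compatible, for all smooth energies with finite-range interactions on large images. Let two critical points have energy gap $\Delta$ and Agmon distance $D$ per pixel. We prove that, in the small-step regime, the sub-gradient error test of Deep Prior Ensemble permits passage from the higher point to the lower one above the relative tolerance $\sigma^*=\sqrt{1-(\Delta/D)^2}$, and forbids it below. The same ratio $\Delta/D$ is the threshold for the standard sufficient-decrease and relative-error conditions of nonconvex optimization. Local update rules that pass every test can reach the global minimum up to $O(\sqrt{1-\sigma^2})$ per pixel, and this order is optimal. We also characterize the interaction graphs on which the threshold law holds. Finally, we solve a denoising problem exactly. Below its threshold, a local minimum is stable against every network, uniformly in image size and time. Above it, a bounded number of perturbed pixels can start a certified run to the global minimizer.

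## I. Introduction

Deblurring, interpolation, super-resolution and haze removal are commonly posed as the minimization of a fidelity term plus a prior. Priors that preserve edges are usually nonconvex. A descent method may therefore stop at a local minimum that retains an artifact or misplaces an edge.

Deep Prior Ensemble (DPE), due to Liu, Ma, Wang and Zhang [1], inserts a network into each stage of such a method and controls its output by a sub-gradient error test. Two benefits are claimed: the iteration converges, and the learned directions avoid unwanted local minima. The second is the reason for using a network, but it is supported only by experiments.

It also appears to conflict with the first. With small steps, the test makes the energy decrease along the whole polygon through the iterates. A single pixel that starts below the barrier of a double well cannot cross it, whatever the network proposes.

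An image, however, has many pixels, and the test sums over all of them. One region can climb while another descends, and the first can then descend while a third climbs. This paper finds exactly when that process sustains itself.

### A. Related Work

*1) Optimizing designed energies.* Relative error tests for proximal methods go back to Rockafellar [2] and Solodov and Svaiter [3]. Absil, Mahony and Andrews [4] and Attouch, Bolte and Svaiter [5] showed that abstract descent conditions give convergence under a Łojasiewicz or Kurdyka–Łojasiewicz inequality. These theorems identify the limit as a critical point, without saying which critical points the conditions permit.

*2) Networks under feedback control.* The approach of [1] was developed further in [6]. Other work forces a network to dissipate energy [7], supplies a fallback step [8], or verifies the conditions of [5] statistically [9]. The resulting guarantees concern convergence. Learned optimizers without safeguards have been observed to hop between basins [10].

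*3) Capture and escape.* Capture theorems keep a descent method near a local minimum of a fixed function [5], [11], [12]. Their neighborhoods need not be uniform in the dimension. Josz and Ouyang [13] study which critical points are limits of gradient descent for some initialization. Shen et al. [14] construct escape directions for matrix sensing. To our knowledge, no earlier result characterizes the transitions between critical points that a convergence test allows.

### B. Contributions

1. We show that, between critical points of a large image, passing a test at every stage is essentially equivalent to passing its sum over the stages (Proposition II.1). From this we derive the exact threshold, both for the DPE test and for the conditions of [5] (Theorem III.1).
2. We give an optimal-order guarantee on how close a certified iteration can come to the global minimum. It is attained by local rules, in a number of stages independent of the image size (Theorem III.2).
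3. We prove that the threshold law holds on a family of bounded-degree graphs if and only if the graphs can be cut cheaply into small pieces (Theorem III.3).
4. For a denoising instance of the DPE energy, we compute the threshold in closed form and describe both sides of it for all time (Theorem IV.1).

Several ingredients are borrowed. The distance we use is Agmon's, familiar from tunneling [15] and closely related to the Freidlin–Wentzell action [16]. Averaging over many components is the Shapley–Folkman idea [17]. Blockwise approximate minimization follows Lipton and Tarjan [18]. Keeping copies of a system at every phase of a transformation resembles the catalyst construction in [19].

Section II sets up the framework, and Section III states and discusses the general results. Section IV treats the solvable task, and Section V concludes. The proofs are in the Appendix.

## II. The Framework

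### A. Local Energies for Image Enhancement

Pixels are the $N=n^2$ vertices of the periodic $n\times n$ grid, with its graph distance. Images lie in $\Omega=[0,1]^N$. We measure everything per pixel, using
$$\langle u,v\rangle=\frac1N\sum_i u_iv_i$$
and its norm. Thus $\Omega$ has diameter one, and $\nabla\psi$ is the ordinary gradient of $N\psi$. This normalization does not change the tests below.

**Definition II.1.** Let $r,L\ge1$. An energy $\Psi=\psi+\mathcal X_\Omega$, where $\mathcal X_\Omega$ is the indicator of $\Omega$, is *$(r,L)$-local* if $\psi=N^{-1}\sum_iV_i$ and:

- each $V_i$ is $C^2$ and depends only on pixels within distance $r$ of $i$;
- on $\Omega$ we have $|V_i|\le L$ and $\|\nabla\psi\|_\infty\le L$, and $\nabla\psi$ is $L$-Lipschitz.

No translation invariance is assumed. Reading the prior of [1] as the usual Lorentzian potential, the DPE energy is
$$N\psi(x)=\frac12\sum_i[\mathsf Fx-y]_i^2+\lambda\sum_{\{i,j\}\text{ edge}}\log\big(1+\theta(x_i-x_j)^2\big).\tag{1}$$
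It is local, with constants independent of $n$, when $y$ is bounded and $\mathsf F$ is composed of masks and a fixed finite convolution kernel.

A *state* is an image $x\in\Omega$ together with a vector $\nu$ in the normal cone $N_\Omega(x)$, with $\|\nu\|_\infty\le L$. Its sub-gradient is $g=\nabla\psi(x)+\nu$. The *slope* $|\partial\Psi|(x)\le L$ is the least norm of a sub-gradient at $x$. A critical point has a *resting state*, with $g=0$.

### B. The Building-Blocks

*1) Acceptance tests.* Fix $\eta>0$ and $\sigma,\kappa\in(0,1)$ with $\sigma^2+\kappa^2=1$. Consider a step from $x$ to a state $x'$ with sub-gradient $g'$, and put $s=x'-x$. We study two tests:
$$\|g'+\eta s\|\le\sigma\eta\|s\|,\tag{E}$$
$$\Psi(x)-\Psi(x')\ge\kappa\eta\|s\|^2\quad\text{and}\quad\|g'\|\le\eta\|s\|.\tag{H}$$
Test (E) is the error bound condition of [1] with $c=\sigma\eta$. That paper takes $\sigma<1/2$. Test (H) is the pair of conditions in [5], and $\kappa$ is the ratio of their two constants. In both tests the best choice of $\nu$ has entries bounded by $L$, so that requirement loses nothing.

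A sequence whose steps all pass the chosen test is a *certified run*. We allow the network to propose anything, so certified runs describe all behavior that the safeguard permits.

*2) Plain steps.* The network-free iteration is projected gradient descent, with image and normal vector
$$T_\beta x=P_\Omega\big(x-\nabla\psi(x)/\beta\big),\qquad \nu_\beta(x)=\beta(x-T_\beta x)-\nabla\psi(x).$$
This pair is a state. A *plain step* uses $\beta=\eta$ for (E) and $\beta=(1+\kappa)\eta/2$ for (H). Plain steps pass the test when $\eta$ is large.

*3) Costs and chains.* Test (E) says that the *cost*
$$\ell(x,x')=\|g'\|^2+\kappa^2\eta^2\|s\|^2+2\eta\langle g',s\rangle\tag{2}$$
is nonpositive. Test (H) says the same of two costs,
$$\ell_1=\Psi(x')-\Psi(x)+\kappa\eta\|s\|^2,\qquad \ell_2=\|g'\|^2-\eta^2\|s\|^2.$$
A statement about $\ell$ refers to every cost of the chosen test. A *chain* between two critical points is any finite sequence of states joining their resting states. It need not pass a test.

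### C. Relay Propagation

Fix $r$ and $L$. For each $n$, let an $(r,L)$-local energy and two critical points $a,z$ be given, with
$$\Psi(a)-\Psi(z)\to\Delta>0\qquad(n\to\infty).$$
We suppress the index $n$. One may think of $a$ as the unwanted minimum and $z$ as the desired one.

**Definition II.2.** The point $z$ is *accessible* from $a$ if, for every $\varepsilon>0$, there is $K$ with the following property. For all large $n$, some certified run of at most $K$ steps starts within $\varepsilon$ of $a$ and ends within $\varepsilon$ of $z$.

A start $x^0$ is *trapped by $a$* if $\liminf_n\|x^0-a\|>0$ and its plain iterates $p^k$ satisfy $\lim_k\limsup_n\|p^k-a\|=0$.

The next construction sends different blocks along a chain at different times. We allow the chain to depend on the stage $k$.

> **Algorithm 1 (Relay).** The inputs are states $w_j^k$ for $0\le j\le J$ and $0\le k\le K$, and integers $m,R$. Put $M=K+2m+J$.
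>
> 1. Cut each axis into $\lceil n/R\rceil$ intervals of length at most $R$. Their products are the blocks.
> 2. Give each block an independent uniform label $t\in\{1,\dots,M\}$.
> 3. On a block with label $t$, let the state $x^k$ agree with $w_j^k$, where $j=\min\{J,\max\{0,k+m+J-t\}\}$.

The outputs are states because $\Omega$ and its normal cones are products.

**Proposition II.1.** *Fix either test, with any $\eta>0$.*

1. *Suppose there are $J$ and $\delta>0$ such that, for all large $n$, some $J$-step chain from $a$ to $z$ has $\sum\ell\le-\delta$. Then $z$ is accessible from $a$.*
2. *Suppose $z$ is accessible from $a$. Then for each $\delta>0$ there is $J$ such that, for all large $n$, some $J$-step chain from $a$ to $z$ has $\sum\ell\le\delta$.*

## III. Theoretical Analysis and Discussions

### A. Behavior of Certified Propagations

The *Agmon length* of a Lipschitz curve $\gamma$ in $\Omega$ is
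$$\mathcal A(\gamma)=\int|\partial\Psi|(\gamma(t))\,\|\dot\gamma(t)\|\,dt.$$
Let $D_\Lambda$ be its infimum over curves from $a$ to $z$ of ordinary length at most $\Lambda$. Define
$$D=\lim_{\Lambda\to\infty}\limsup_{n\to\infty}D_\Lambda,\qquad \kappa^*=\frac{\Delta}{D}.$$
The straight segment gives $D\le L$. Along any curve, $\dot\gamma$ is orthogonal to $N_\Omega(\gamma)$ almost everywhere, so the chain rule gives $D\ge\Delta$. Hence $\Delta/L\le\kappa^*\le1$.

**Theorem III.1 (Threshold law).** *For either test, the following hold.*

1. *If $\kappa<\kappa^*$, then $z$ is accessible from $a$ for all sufficiently large $\eta$. The runs can also be made to begin exactly at any prescribed start trapped by $a$.*
2. *If $\kappa>\kappa^*$, then $z$ is not accessible from $a$ for any sufficiently large $\eta$.*

*In particular, the critical tolerance of the DPE test is*
$$\sigma^*=\sqrt{1-(\Delta/D)^2}<1.$$

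The threshold does not depend on the accuracy $\varepsilon$. If $z$ is a global minimizer, one fixed tolerance therefore brings the energy per pixel arbitrarily close to its minimum.

The next result needs no knowledge of $a$ or $z$. Call a rule *local* if $x_i^k$ is determined by $i$, $k$, the label of the block containing $i$, and the data $V_j,x_j^0$ at pixels $j$ within a distance of $i$ that is independent of $n$.

**Theorem III.2 (Avoiding poor minima).** *Fix $r,L$ and test (E), with any $\sigma\in(0,1)$ and sufficiently large $\eta$. For all $\varepsilon,\delta>0$ there are an integer $K$ and a randomized local rule with the following property. For large $n$, every $(r,L)$-local energy and every start with $\|T_\eta x^0-x^0\|\ge\delta$ satisfy at least one of these statements:*

1. *$K$ plain steps reach energy at most $\min\Psi+3\kappa L$.*
2. *With probability $1-O(1/N)$, the rule produces a certified run from $x^0$ with $\Psi(x^K)\le\min\Psi+\varepsilon$.*

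An excess of at most $3L\sqrt{1-\sigma^2}$ per pixel is thus attainable from all such starts. Corollary IV.1 shows that no network can improve this order.

Nonlocal priors link pixels through graphs other than the grid. Definitions II.1 and II.2 make sense on any sequence of bounded-degree graphs with $N\to\infty$ vertices. Call the sequence *divisible* if, for every $\varepsilon>0$ and all large $n$, the vertices can be partitioned into parts of size at most $\varepsilon N$ with at most $\varepsilon N$ edges between different parts.

**Theorem III.3 (Role of geometry).** *Theorem III.1 holds for all local energies on such a sequence if and only if the sequence is divisible. On any other sequence there are local energies and critical points with $\Delta>0$ for which accessibility fails, under either test, for every $\kappa\in(0,1)$ and all large $\eta$.*

### B. Relationships with Existing Approaches

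*1) Realization by DPE.* DPE turns a network output $u$ into
$$x^{k+1}=P_\Omega\big(u-\nabla\psi(u)-\eta(u-x^k)\big).$$
Suppose $\nabla\psi$ is $L$-Lipschitz on $\mathbb R^N$, as in (1), and $\eta>L+1$. For any prescribed state $(x^{k+1},\nu)$, the contraction principle solves
$$(\eta-1)u+\nabla\psi(u)=\eta x^k-x^{k+1}-\nu.$$
This $u$ produces that state. Every run certified by (E) is therefore a run of DPE for suitable network outputs.

*2) Convergence guarantees.* For $(1-\sigma)\eta>L/2$, test (E) gives sufficient decrease (Lemma A.1) and $\|g'\|\le2\eta\|s\|$. By [5, Theorem 2.9], a sequence in $\Omega$ with these properties converges to a critical point if $\Psi$ has the Kurdyka–Łojasiewicz property. This includes (1), where $\psi$ is analytic. Our runs, continued by plain steps, thus converge to critical points of no greater energy.

A lower bound on $\eta$ is needed. It is absent from [1], whose proof treats a stationary point of a nonconvex subproblem as a minimizer. Section IV gives a certified two-cycle.

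*3) Scope.* The results describe what a safeguard permits. They do not assert that a particular architecture can be trained to find these runs, and the required image sizes may be large. In general, the negative part of Theorem III.1 concerns starts near $a$ and stage counts independent of $n$. The example below has bounds for all starts and all times.

## IV. An Exactly Solvable Enhancement Task

### A. Setting

We consider the removal of bright impulses from an underexposed background. Let $3$ divide $n$, and let $S$ be the set of $N/9$ pixels whose coordinates are both multiples of $3$.

Choose $0<t_1<t_2<t_3$ with $Y=t_1+t_2+t_3\le1$. Define positive parameters by
$$\theta^{-1}=t_1t_2t_3/Y,\qquad 8\lambda=t_1t_2+t_1t_3+t_2t_3-\theta^{-1}.$$
An impulse with four black neighbors has energy $v(t)=\frac12(t-Y)^2+4\lambda\log(1+\theta t^2)$, and
$$v'(t)=\frac{(t-t_1)(t-t_2)(t-t_3)}{t^2+\theta^{-1}}.\tag{3}$$
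In (1), let $\mathsf F$ be the identity. Put $y_i=Y$ on $S$, and $y_i=-4\lambda\sqrt\theta-\max_{[0,1]}|v'|$ elsewhere.

Write $x(t)$ for the image equal to $t$ on $S$ and zero elsewhere. The clipped observation is $x(Y)$. The two barrier heights are
$$U=v(t_2)-v(t_3),\qquad H=v(t_2)-v(t_1),$$
and we assume $H>U$. Then $a=x(t_3)$ is a strict local minimum that keeps the impulses, and $z=x(t_1)$ is the global minimizer. Call an impulse *removed* when its value is at most $t_2$. For large $\eta$, plain steps from $x(Y)$ converge to $a$ and remove none.

### B. Exact Behavior

**Theorem IV.1.** *For this energy,*
$$\kappa^*=\frac{H-U}{H+U},\qquad \sigma^*=\frac{2\sqrt{UH}}{U+H}.$$
*Under test (E), the following hold.*

1. *Let $\sigma>\sigma^*$ and let $\eta$ be large. For all large $n$, some certified run from $x(Y)$ converges to $z$. So does a certified run from an image that differs from $a$ in a number of pixels bounded independently of $n$.*
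2. *Let $\sigma<\sigma^*$, fix $\kappa'\in(\kappa^*,\kappa)$, and let $\eta$ be large. For every $n$, every certified run and every stage, the number of removed impulses is at most*
$$\frac{2L}{U(\kappa'-\kappa^*)}\sum_i|x_i^0-a_i|.$$
*If $x^0=x(Y)$, the fraction removed is at most $2(v(Y)-v(t_3))/[U(\kappa'-\kappa^*)]$.*
3. *Every $\sigma^*\in(0,1)$ occurs, with $(v(Y)-v(t_3))/U$ as small as desired.*

By part 3, the transition from the observation itself can go from almost no removable impulses to all of them. Within the range $\sigma<1/2$ of [1], a supercritical tolerance exists exactly when
$$U/H<7-4\sqrt3\approx0.072.$$

**Corollary IV.1.** *There are constants $L,c>0$ such that the following holds for each $\sigma\in(0,1)$ and all large $\eta$. For some $\delta>0$ and every $n$ divisible by $3$, there are a $(1,L)$-local energy of the form (1) and a start with $\|T_\eta x^0-x^0\|\ge\delta$ from which every run certified by (E) stays above $\min\Psi+c\kappa$.*

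The example also shows that (E) alone does not imply convergence. Take $\eta=|v''(t_2)|/2$, and let one impulse alternate between $t_2-h$ and $t_2+h$ while all other pixels rest. At that pixel $|s|=2h$ and $g'+\eta s=O(h^2)$. For any $\sigma>0$, this cycle is certified when $h$ is small.

## V. Conclusions

On a large image, a convergence test acts as an energy budget shared by all regions. A network can finance a transition between critical points when the energy released exceeds $\kappa$ times their Agmon distance, and cannot when it falls short. This identifies when learned directions can avoid an unwanted minimum under a convergence guarantee, and when the guarantee itself prevents it.

## Appendix: Proofs

### A. Preliminaries

Fix a test. Each cost is an average of $N$ pixel terms. The term at $i$ depends only on the two states within distance $2r$ of $i$, and its absolute value is at most some $B=B(L,\eta)$. Each cost is also Lipschitz in its first argument, with a constant $C=C(L,\eta)$.

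**Lemma A.1.** *Let $\beta\ge L$. Put $\omega=1+L/\beta$, $\rho(x)=\beta\|x-T_\beta x\|$ and $g_\beta(x)=\nabla\psi(T_\beta x)+\nu_\beta(x)$.*

*(a) The maps $T_\beta$, $\nu_\beta$ and $\rho$ are Lipschitz with constants $\omega$, $2\beta$ and $3\beta$.*

*(b) We have $\rho(x)\le|\partial\Psi|(x)$ and $\|g_\beta(x)\|\le\omega\rho(x)$.*

*(c) Every step satisfies $\Psi(x')-\Psi(x)\le\langle g',s\rangle+\frac L2\|s\|^2$.*

*(d) For large $\eta$, every plain step has $\ell\le-\|s\|^2$.*

*(e) Put $\mu=(1-\sigma)\eta-L/2$ for (E) and $\mu=\kappa\eta$ for (H). A certified step with energy decrease $d$ satisfies*
$$\mu\|s\|^2\le d,\qquad \kappa\|g'\|\|s\|\le d+\tfrac L2\|s\|^2.$$

*Proof.* (a) The map $x\mapsto x-\nabla\psi(x)/\beta$ is $\omega$-Lipschitz, and $\omega\le2$. Composing it with the nonexpansive maps $P_\Omega$ and $I-P_\Omega$ gives $T_\beta$ and $\nu_\beta/\beta$. The bound for $\rho$ follows.

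(b) If $\nu\in N_\Omega(x)$, then $x=P_\Omega(x+\nu/\beta)$. Nonexpansiveness gives $\rho(x)\le\|\nabla\psi(x)+\nu\|$. For $s=T_\beta x-x$ we have
$$\|g_\beta(x)+\beta s\|=\|\nabla\psi(T_\beta x)-\nabla\psi(x)\|\le L\|s\|,\tag{4}$$
which gives the second bound.

(c) Use Taylor's inequality at $x'$ and $\langle\nu',s\rangle\ge0$.

(d) By (4) and (c), the costs $\ell,\ell_1,\ell_2$ of the respective plain steps are at most $\|s\|^2$ times
$$L^2-\sigma^2\eta^2,\qquad \kappa\eta-\beta+\tfrac32L,\qquad(\beta+L)^2-\eta^2.$$
Each factor tends to $-\infty$ as $\eta\to\infty$.

(e) This is immediate for (H). Test (E) gives $-\langle g',s\rangle\ge(1-\sigma)\eta\|s\|^2$. By (2), it also gives
$$-2\eta\langle g',s\rangle\ge\|g'\|^2+\kappa^2\eta^2\|s\|^2\ge2\kappa\eta\|g'\|\|s\|.$$
Now apply (c). ∎

**Lemma A.2 (Relay).** *Fix a test, $r,L,J$ and positive $\delta,C_0,\varepsilon$. There are $K,m,R$, depending only on these data, with the following property. Given states $w_j^k$, put*
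$$p^k=w_0^k,\quad q^k=w_J^k,\quad \alpha_k=\|p^{k+1}-p^k\|,\quad\alpha_k'=\|q^{k+1}-q^k\|.$$
*Suppose that, for $0\le k<K$,*
$$\ell(p^k,p^{k+1})\le-\alpha_k^2,\qquad \ell(q^k,q^{k+1})\le-(\alpha_k')^2,$$
$$\sum_{j=0}^{J-1}\ell(w_j^k,w_{j+1}^{k+1})\le-\delta+C_0(\alpha_k+\alpha_k').\tag{5}$$
*Then, with probability $1-O(1/N)$, Algorithm 1 gives a certified run with $\|x^0-p^0\|\le\varepsilon$ and $\|x^K-q^K\|\le\varepsilon$. If $\alpha_0\ge\delta$, the conclusion also holds after replacing $x^0$ by $p^0$.*

*Proof.* Take an integer $m\ge C_0^2/\delta$. Choose $M$ so large that $K=M-2m-J\ge1$ and
$$\frac{m+J}M\le\frac{\varepsilon^2}2,\qquad (m+J)B-(M-m-J)\delta^2\le-\frac\delta2.\tag{6}$$
Let $u_t^k$ be the state obtained when all blocks have label $t$.

*Average cost.* In the step from $k$ to $k+1$, the labels $t\le k+m$ follow $q$, and the labels $t>k+m+J$ follow $p$. Each group has at least $m$ members. The remaining $J$ labels make the steps in (5), one each. Hence
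$$\sum_{t=1}^M\ell(u_t^k,u_t^{k+1})\le-\delta+C_0(\alpha_k+\alpha_k')-m\big(\alpha_k^2+(\alpha_k')^2\big)\le-\delta+\frac{C_0^2}{2m}\le-\frac\delta2.$$
If $\alpha_0\ge\delta$ and every $u_t^0$ is replaced by $p^0$, the final bound remains true at $k=0$, by (6).

*Seams.* Let $t(i)$ be the label at pixel $i$. Let $Z_k$ be the average over $i$ of the $i$th pixel term of $\ell(u_{t(i)}^k,u_{t(i)}^{k+1})$. For $n\ge R$, at most a fraction $16r/R$ of the pixels lie within distance $2r$ of another block. Therefore
$$|\ell(x^k,x^{k+1})-Z_k|\le32rB/R.$$
Choose $R$ to make this at most $\delta/(4M)$.

*Fluctuations.* We have $\mathbb EZ_k\le-\delta/(2M)$. The block contributions are independent, so $\operatorname{Var}Z_k\le B^2R^2/N$. By Chebyshev's inequality and a union bound, all costs at all $K$ stages are nonpositive with probability $1-O(1/N)$.

*Endpoints.* At most $m+J$ labels have $u_t^K\ne q^K$. The fraction of pixels carrying these labels bounds $\|x^K-q^K\|^2$. It has mean at most $\varepsilon^2/2$ and variance at most $R^2/N$, so Chebyshev's inequality applies again. The initial endpoint is treated in the same way. ∎

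**Lemma A.3 (Discretization).** *Fix $L,\Lambda,\varepsilon$. For every sufficiently large $b$ there is $J$ with the following property, in every dimension. If a curve $\gamma$ of length at most $\Lambda$ joins critical points $a$ and $z$, then some $J$-step chain from $a$ to $z$, with increments $s_j$ and sub-gradients $g_j$, satisfies*
$$b\sum_j\|s_j\|^2\le\mathcal A(\gamma)+\varepsilon,\qquad \frac1b\sum_j\|g_j\|^2\le\mathcal A(\gamma)+\varepsilon,$$
$$\sum_j\langle g_j,s_j\rangle\le\Psi(z)-\Psi(a)+\varepsilon.$$

*Proof.* The slope is discontinuous at the faces of $\Omega$, so we first regularize the curve. Use Lemma A.1 with an auxiliary parameter $\zeta\ge L$ in place of $\beta$, and fix $\xi\in(0,1)$.

Parametrize $\gamma$ by arc length. Starting at its final parameter, construct a mesh backwards by
$$\tau_{j-1}=\max\{0,\tau_j-(\rho_j+\xi)/b\},\qquad \rho_j=\rho(\gamma(\tau_j)).$$
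Stop at zero, and number the points so that $\tau_0=0$. There are at most $b\Lambda/\xi+1$ intervals. Their lengths satisfy $h_j\le(\rho_j+\xi)/b\le2L/b$, with equality in the first bound for $j\ge2$. By Lemma A.1(a) and (b),
$$\Sigma:=\sum_j(\rho_j+\xi)h_j\le\mathcal A(\gamma)+\xi\Lambda+6\zeta L\Lambda/b.$$

Take the states $w_j=T_\zeta\gamma(\tau_j)$ with $\nu_j=\nu_\zeta(\gamma(\tau_j))$. The first and last are the resting states of $a$ and $z$. Since $\|s_j\|\le\omega h_j$ and $\|g_j\|\le\omega\rho_j$,
$$b\sum_j\|s_j\|^2\le\omega^2\Sigma,\qquad \frac1b\sum_j\|g_j\|^2\le\omega^2(\Sigma+L^2/b).$$
Normality gives $\langle\nu_{j-1},s_j\rangle\le0$, and so
$$\begin{aligned}\langle g_j,s_j\rangle&\le\psi(w_j)-\psi(w_{j-1})+\tfrac L2\|s_j\|^2+\langle\nu_j-\nu_{j-1},s_j\rangle\\&\le\psi(w_j)-\psi(w_{j-1})+(2L+4\zeta)h_j^2.\end{aligned}$$
Finally, $\sum_jh_j^2\le2L\Lambda/b$ and $\mathcal A(\gamma)\le L\Lambda$. Choose $\zeta$ large, $\xi$ small and then $b$ large. Append resting steps to obtain a common $J$. ∎

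### B. Proof of Proposition II.1

For part 1, let $w_j^k=w_j$ be the given chain. The sequences $p^k=a$ and $q^k=z$ have zero costs, so Lemma A.2 applies.

For part 2, take a run from Definition II.2. Replace its first state by the resting state of $a$, and append the resting state of $z$. Since $\ell(z,z)=0$, each change adds at most $C\varepsilon$ to the summed cost. Choose $\varepsilon$ small and append resting steps as needed. ∎

### C. Proof of Theorem III.1

*1) Sufficiency.* Choose $A>D$ and $\varepsilon>0$ with $\kappa(A+2\varepsilon)+2\varepsilon<\Delta$. There is $\Lambda$ such that, for all large $n$, a curve of length at most $\Lambda$ joins $a$ to $z$ and has Agmon length at most $A$.

For (E), apply Lemma A.3 with $b=\kappa\eta$. For large $n$, formula (2) gives
$$\sum\ell\le2\eta\big[\kappa(A+\varepsilon)+\Psi(z)-\Psi(a)+\varepsilon\big]\le-2\eta\varepsilon.$$

For (H), apply it with $b=\eta$. Choose signs $e_i=\pm1$ such that $z+e/2\in\Omega$. Append the steps $z\to z+he\to z$, with $\nu=0$ at the middle state. For large $\eta$ we can choose $h\le1/2$ so that the extended chain has $\eta\sum\|s_j\|^2=A+2\varepsilon$. The sum $\sum\|g_j\|^2$ increases by at most $L^2$. Thus
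$$\sum\ell_1\le-2\varepsilon,\qquad \sum\ell_2\le L^2-\eta\varepsilon.$$

In both cases, for each large $\eta$, we have chains $w_0,\dots,w_J$ with $\sum\ell\le-2\delta_0<0$. Here $J$ and $\delta_0$ are independent of $n$. Proposition II.1 gives accessibility.

Now let $x^0$ be trapped by $a$, with plain iterates $p^k$ and step lengths $\alpha_k$. Choose $\xi>0$ with $C\xi\le\delta_0$ and $2\xi<\liminf_n\|x^0-a\|$. Choose $k_0$ such that $\limsup_n\|p^k-a\|<\xi$ for every $k\ge k_0$.

By Lemma A.1(a), $\alpha_{k+1}\le2\alpha_k$. Hence $\|p^k-p^{k_0}\|\le2^{k_0}\alpha_k$ for $k<k_0$. For any fixed $K$ and all large $n$, it follows that
$$\|p^k-a\|\le\xi+2^{k_0}\alpha_k\quad(0\le k\le K),\qquad\alpha_0\ge2^{-k_0}\xi.$$
Set $w_0^k=p^k$, and $w_j^k=w_j$ for $j\ge1$. The sum in (5) is at most
$$-2\delta_0+C\|p^k-a\|\le-\delta_0+C2^{k_0}\alpha_k.$$
By Lemma A.1(d), Lemma A.2 applies with $\delta=\min\{\delta_0,2^{-k_0}\xi\}$ and $C_0=C2^{k_0}$. It gives certified runs that start exactly at $x^0$ and end as close to $z$ as required.

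*2) Necessity.* Suppose $z$ is accessible, and let $x^0,\dots,x^k$ with $k\le K$ be a run from Definition II.2. Fix $\zeta\ge L$ and put $\omega=1+L/\zeta$. Let $\gamma$ be the image under $T_\zeta$ of the polygon through $a,x^0,\dots,x^k,z$. It joins $a$ to $z$ and has length at most $2(K+2)$.

The two end segments contribute at most $4L\varepsilon$ to $\mathcal A(\gamma)$. For a point $u$ on the segment of a certified step, Lemma A.1(a) and (b) give
$$|\partial\Psi|(T_\zeta u)\le\omega\rho(u)\le\omega\big(\|g'\|+3\zeta\|s\|\big).$$
By Lemma A.1(e), this segment contributes at most
$$\omega^2\big(\|g'\|\|s\|+3\zeta\|s\|^2\big)\le\omega^2\Big(\frac1\kappa+\frac{L/(2\kappa)+3\zeta}{\mu}\Big)d.$$
The decreases $d$ sum to at most $\Psi(a)-\Psi(z)+2L\varepsilon$. The resulting bound does not involve $K$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
$$D\le\Big(1+\frac L\zeta\Big)^2\Big(\frac1\kappa+\frac{L/(2\kappa)+3\zeta}\mu\Big)\Delta.$$
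With $\zeta=\sqrt{L\eta}$, the right side tends to $\Delta/\kappa$ as $\eta\to\infty$. If $\kappa>\Delta/D$, this is a contradiction for all large $\eta$. ∎

### D. Proof of Theorem III.2

First we construct a near-minimizer locally. Cut the grid into blocks of side at most $R_0$, as in Algorithm 1. On each block, minimize the sum of those $V_i$ for which the $r$-ball around $i$ lies in the block. The resulting image $q^0$ satisfies
$$\Psi(q^0)\le\min\Psi+32rL/R_0.$$
Choose $R_0$ so that the last term is at most $\min\{\varepsilon/2,\kappa L\}$.

Let $p^k$ and $q^k$ be the plain iterates from $x^0$ and $q^0$. Put $J=\lceil\kappa\eta/L\rceil$ and
$$w_j^k=p^k+\frac jJ(q^k-p^k),$$
with $\nu=0$ for $0<j<J$. Take $K$ from Lemma A.2, with margin $\min\{1,\delta\}$, constant $C_0=JC$ and accuracy $\varepsilon/(2L)$.

Suppose statement 1 fails. Plain steps do not increase the energy, so $\Psi(p^k)-\Psi(q^k)\ge2\kappa L$ for every $k\le K$.

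For $k<K$, consider the sequence $w_0^{k+1},\dots,w_J^{k+1}$. Its increments have norm at most $1/J$. Among its $J$ destination states, only the last can have $\nu\ne0$. Hence
$$\sum_j\|g_j\|^2\le(J+3)L^2,\qquad\sum_j\langle g_j,s_j\rangle\le-2\kappa L+\frac{3L}{2J}.$$
For $\eta\ge4L/\kappa^2$, its total cost is therefore at most
$$(J+3)L^2+\frac{\kappa^2\eta^2+3\eta L}J-4\kappa\eta L\le-2\kappa\eta L+\frac{7L^2}\kappa\le-1.$$
Replacing each first argument $w_j^{k+1}$ by $w_j^k$ changes the sum by at most $JC(\alpha_k+\alpha_k')$. This proves (5).

Lemma A.2 now gives a certified run from $x^0$ with
$$\Psi(x^K)\le\Psi(q^K)+\varepsilon/2\le\min\Psi+\varepsilon.$$
Each plain step enlarges the range of dependence by at most $2r$. The rule therefore uses only data within distance $2R_0+2rK$. ∎

### E. Proof of Theorem III.3

Suppose the sequence is divisible. In the proof of Theorem III.1, the grid entered only through two quantities in Lemma A.2: the fraction of pixels within distance $2r$ of another block, and the largest fraction in a single block. Divisibility and bounded degree make both arbitrarily small. The relay then succeeds with positive probability, which suffices.

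Suppose instead that, for some $\varepsilon\in(0,1)$, the required partition fails to exist for infinitely many $n$. For each such $n$ there is a set $W$ with $|W|>\varepsilon N$ and the following property: every split of $W$ into two parts of size at least $|W|/3$ cuts more than $\varepsilon^2N/3$ edges.

This follows by the standard recursive separator argument. If there were no such $W$, we could split every part larger than $\varepsilon N$ cheaply. All parts would remain larger than $\varepsilon N/3$, so the process would stop after fewer than $3/\varepsilon$ splits. It would give the forbidden partition.

For the remaining $n$, let $W$ be the whole vertex set. Put $\tau=\varepsilon^2/12$ and
$$N\psi(x)=\sum_{\{i,j\}\text{ edge in }W}(x_i+x_j-2x_ix_j)+\sum_{i\in W}\Big[x_i(1-x_i)-\frac{\tau N}{|W|}x_i\Big].$$
Since $\tau N/|W|<1$, these energies are $(1,L)$-local for a fixed $L$. The points $a=\mathbf 0$ and $z=\mathbf 1$ are critical, with energies $0$ and $-\tau$.

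Take a large $n$ for which the partition fails. Suppose the mean of $x$ on $W$ lies in $[0.4,0.6]$. Round each $x_i$ independently to $1$ with probability $x_i$, and to $0$ otherwise. The first sum above is the expected number of cut edges. By Chebyshev's inequality, both sides have size at least $|W|/3$ with probability at least $1/2$. Thus
$$\psi(x)\ge\varepsilon^2/6-\tau=\tau.$$

A certified run that starts close enough to $a$ has energy below $\tau$ throughout. Its mean on $W$ therefore avoids $[0.4,0.6]$. By Lemma A.1(e), one step changes that mean by at most $\|s\|/\sqrt\varepsilon\le\sqrt{2L/(\mu\varepsilon)}$, which is less than $0.2$ for large $\eta$. The mean stays below $0.4$, and the run cannot approach $z$. ∎

### F. Proof of Theorem IV.1

The derivative of $\lambda\log(1+\theta t^2)$ has absolute value at most $\lambda\sqrt\theta$. Hence, throughout $\Omega$,
$$[\nabla\psi]_j\ge\max_{[0,1]}|v'|>0\qquad(j\notin S).\tag{7}$$
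Setting the background to zero thus lowers the energy, and leaves $N^{-1}\sum_{i\in S}v(x_i)$ plus a constant. Together with (3), this proves the assertions about $a$ and $z$ in Section IV-A.

For $\eta>L$, the map $t\mapsto t-v'(t)/\eta$ is strictly increasing and sends $[0,1]$ into itself. Its orbits from $[0,t_2)$ converge to $t_1$. Its orbits from $(t_3,1]$ decrease strictly to $t_3$.

*The distance.* Define
$$f(t)=\Big|\int_{t_3}^t|v'(u)|\,du\Big|,\qquad \Phi(x)=\frac1N\sum_{i\in S}f(x_i).$$
Since $v'(t_3)=0$, the gradient of $\Phi$ is $L$-Lipschitz. We claim that
$$\|\nabla\Phi(x)\|\le|\partial\Psi|(x).\tag{8}$$
Let $g$ be a sub-gradient at $x$, and let $i\in S$.

- If all neighbors of $i$ are zero, then $|g_i|\ge|v'(x_i)|$. This includes $x_i\in\{0,1\}$, because $v'(0)<0<v'(1)$.
- If a neighbor $j$ is positive, then $\nu_j\ge0$, and (7) gives $g_j\ge|v'(x_i)|$.

Distinct impulses have disjoint closed neighborhoods, so summing squares proves (8).

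Every curve from $a$ to $z$ therefore has Agmon length at least $\Phi(z)-\Phi(a)=(U+H)/9$. The curve $x(t)$ attains this value. Since $\Delta=(H-U)/9$, the formulas for $\kappa^*$ and $\sigma^*$ follow.

*Part 1.* Keep the background at zero, and choose its sub-gradient entries to be zero, as (7) allows. Then $N\ell$ is the sum of the one-pixel costs for $v$.

Since $\kappa(U+H)<H-U$, Lemma A.3 in dimension one, with $b=\kappa\eta$, gives a chain from $t_3$ to $t_1$ with negative total cost. Cut it at the first index $J$ where the partial sum is negative. Every nonempty tail of $w_0,\dots,w_J$ then has negative cost.

For $\eta\ge L/\kappa^2$, formula (2) and Lemma A.1(c) give $\ell(t,t')\ge2\eta(v(t')-v(t))$. Thus $v(w_J)<v(t_3)$, which forces $w_J<t_2$.

Place one impulse at each of $w_1,\dots,w_{J-1}$, and let the others wait at $t_3$. At each stage:

- advance each impulse that has not yet completed the chain by one position;
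- move one waiting impulse to $w_1$, if any remain;
- apply a plain step to all other impulses.

Here waiting impulses are not counted as being on the chain. The cost of a stage is a tail sum plus nonpositive terms, so the run is certified. Every impulse eventually reaches $w_J$ and then converges to $t_1$.

From $x(Y)$, first take plain steps, with common impulse value $p^k\downarrow t_3$. Choose $k_0$, independently of $n$, so that replacing $w_0$ by $p^k$ keeps the total chain cost negative for all $k\ge k_0$. At stage $k_0$, move $J-1$ impulses directly to $w_1,\dots,w_{J-1}$, while the rest take a plain step. For this stage,
$$N\ell\le JB-(N/9-J)(p^{k_0+1}-p^{k_0})^2,$$
which is negative for large $n$. Continue as above, with the waiting impulses following $p^k$.

*Part 2.* By (8) and Lemma A.1(e), a certified step satisfies
$$\kappa\big(\Phi(x')-\Phi(x)\big)\le\kappa\|g'\|\|s\|+\tfrac L2\|s\|^2\le(1+L/\mu)d.$$
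For large $\eta$, the function $\Psi+\kappa'\Phi$ is therefore nonincreasing along certified runs.

Next, $v(t_3)-v(t)\le\kappa^*f(t)$ on $[0,1]$. For $t\ge t_2$ the left side is nonpositive. For $t<t_2$, put $h=v(t_2)-v(t)\le H$. Then
$$v(t_3)-v(t)=h-U\le\kappa^*(U+|h|)\le\kappa^*f(t).$$
Together with (7), this gives
$$\Psi(x)\ge\Psi(a)-\kappa^*\Phi(x)\qquad(x\in\Omega).\tag{9}$$
Combining (9) with the monotonicity of $\Psi+\kappa'\Phi$ yields, at every stage,
$$(\kappa'-\kappa^*)\Phi(x^k)\le\Psi(x^0)-\Psi(a)+\Phi(x^0).\tag{10}$$
Each removed impulse contributes at least $U/N$ to $\Phi$. The right side of (10) is at most $(2L/N)\sum_i|x_i^0-a_i|$. At $x^0=x(Y)$ it equals $2(v(Y)-v(t_3))/9$. Both bounds follow.

*Part 3.* Take $t_3=1/2$ and $0<t_1<t_2\le1/4$. Then $\theta^{-1}\le t_1t_2$. Integrating $|v'|$ over $[3/8,1/2]$ bounds $U$ below by a positive absolute constant, and (3) also gives $U\le1/8$.

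For $t\ge t_3$ we have $v'(t)\le t-t_3$. Hence $v(Y)-v(t_3)\le2t_2^2$.

For fixed $t_2$, both $U$ and $H=\int_{t_1}^{t_2}v'$ are continuous in $t_1$. As $t_1\to t_2$, we have $H\to0$. As $t_1\to0$, the integrand tends to $(t_2-t)(t_3-t)/t$, so $H\to\infty$ by Fatou's lemma. Every positive ratio $H/U$ thus occurs, however small $t_2$ is. ∎

### G. Proof of Corollary IV.1

Fix $t_2=1/4$ and $t_3=1/2$. By the preceding paragraph, there is a compact interval of values of $t_1$ in $(0,t_2)$ on which $H/U$ takes every value in $[1,3]$. One constant $L$ serves all these energies.

Given $\kappa$, choose $t_1$ in this interval with $\kappa^*=\kappa/2$, and put $\kappa'=3\kappa/4$. Start at $x(t_3+\xi)$ with $\xi>0$. Its plain step has a positive length independent of $n$.

The right side of (10) tends to zero with $\xi$. For small $\xi$, inequalities (9) and (10) therefore give, at every stage of every certified run,
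$$\Psi(x^k)-\min\Psi\ge\frac\Delta2=\frac{\kappa(U+H)}{36}.$$
Since $U$ is bounded below, this proves the claim. ∎
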